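\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\XT}{{\mathcal{X}_T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\dto}{\xrightarrow{D}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\sketch}{\noindent\textbf{\textit{Proof sketch.}} }

\title{A Forward-Pass Proof of the Equivalence of Random Network Distillation, Deep Ensembles, and Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random network distillation (RND) estimates uncertainty from the error that a trained predictor makes in imitating a random target. Zanger et al.\ showed that at infinite width this error reproduces the variance of a deep ensemble and, for a suitable target, the centered Bayesian posterior with the neural tangent kernel (NTK) as prior. Existing proofs rest on separate limit theorems for the initial network, for its NTK, and for its training. We give a short proof that assumes none of them. It uses two observations: (1) The predictor and the Bayesian target are linear in the same last-layer weights, so given the hidden layers their difference is exactly Gaussian, with independent heads. (2) One forward induction finds the limiting covariance of this difference, and convergence of the NTK follows from the same induction because a mixture of centered Gaussians can become Gaussian only if its covariance concentrates. Training is then handled by an approximate conservation law. The proof covers every depth and every number of heads.
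\end{abstract}

\section{Introduction}

Uncertainty estimates for neural networks are most useful when they are cheap and when one knows what they estimate. Bayesian posteriors and deep ensembles \citep{laksh} have a clear meaning but are costly. Random network distillation \citep[RND,][]{burda} needs only one trained network, whose error against a frozen random target is the uncertainty signal.

\citet{zanger} identified this signal in the limit of infinite width. For the usual target it matches the variance of a deep ensemble. Their central theorem concerns a target given by a Jacobian-vector product: the converged error then has the law of the centered posterior of a Gaussian process (GP) whose prior kernel is the neural tangent kernel (NTK).

The shortest earlier route to this theorem that we know is to apply the results of \citet{he} with zero labels. Both that route and the proof of \citet{zanger} start from three limit theorems: the initial network tends to a GP, its empirical NTK tends to a deterministic kernel, and training follows the linearized network \citep{lee18,jacot,lee19}. They then show through L\'evy's continuity theorem that the target tends to a second GP, and argue that the two GPs are independent.

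In this paper we treat predictor and target together, and obtain the NTK limit as a by-product. The proof has three parts:
\begin{enumerate}
\item \textit{One identity for the error.} The initial Bayesian RND error is $W^L(h^L-\dot h^L)$, where $W^L$ is the Gaussian last layer, $h^L$ is its input, and $\dot h^L$ is a directional derivative of that input. No central limit theorem and no independence argument for the two GPs is needed.
\item \textit{One induction for all kernels.} Chebyshev's inequality gives the limiting Gram matrix of $(h^l,\dot h^l)$, layer by layer. This replaces both limit theorems at initialization and the separate limit theorem for the target.
\item \textit{One conserved quantity for training.} The test error minus the kernel interpolant of the training error is asymptotically constant in time. No differential equation has to be solved. The stability of the Jacobian that this requires is proved here too, again by conditioning on the hidden layers.
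\end{enumerate}
The main result is Theorem~\ref{thm:bayes}; the ensemble equivalence is Theorem~\ref{thm:ens}. Both statements are due to \citet{zanger}, and our contribution is the proof. Apart from textbook analysis and probability, it uses only the standard bound on the norm of a Gaussian matrix.

\section{Preliminaries}\label{sec:prelim}

We use the fully connected networks of \citet{zanger}, with depth $L$, hidden width $n$, and $K$ output heads. Collect the biases and weights of layer $l$ in $W^l=[\,b^l,\,w^l\,]$. For $x\in\R^d$ and $\sigma_b,\sigma_w\ge0$, put
\begin{equation}\label{eq:net}
h^1=\begin{pmatrix}\sigma_b\\ \sigma_w x/\sqrt d\end{pmatrix},\qquad
z^l=W^lh^l,\qquad
h^{l+1}=\begin{pmatrix}\sigma_b\\ \sigma_w\phi(z^l)/\sqrt n\end{pmatrix},\qquad u=z^L .
\end{equation}
The parameters $\vartheta=(W^l)_{l\le L}$ start at $\vartheta_0\sim\N(0,I)$. The activation $\phi$ is Lipschitz, and $\phi'$ is a bounded Borel version of its derivative. Derivatives of the network are computed by the chain rule with this $\phi'$.

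Fix finite lists $\XT$ and $\X$ of test and training inputs, and let $\Ss=(\XT,\X)$. When the input is omitted, $h^l$, $z^l$ and $u$ are matrices with one column for each input in $\Ss$. Outputs are flattened head by head, so $\N(0,I_K\otimes C)$ describes $K$ independent heads with covariance $C$. We write $J(\vartheta)$ for the Jacobian of $u$ in $\vartheta$, and $J_\X$ for its training rows. Norms are Euclidean or operator norms. Limits are taken as $n\to\infty$ with everything else fixed, and $\pto$ and $\dto$ denote convergence in probability and in distribution.

\paragraph{Random network distillation.}
Given a frozen target $g$, the predictor is trained by gradient flow on $\frac12\|r_t\|^2$:
\begin{equation}\label{eq:flow}
\epsilon_t=u(\vartheta_t)-g,\qquad r_t=\epsilon_t(\X),\qquad \ddt\vartheta_t=-J_\X(\vartheta_t)^\top r_t .
\end{equation}
All results below hold in each of two settings:
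\begin{itemize}
\item[(a)] $\phi$ is any Lipschitz function, and $u$ in \eqref{eq:flow} is replaced by its linearization at $\vartheta_0$. This is the flow that \citet{zanger} solve.
\item[(b)] The network itself is trained, and $\phi'$ is continuous at almost every point. This includes every Lipschitz $C^1$ activation, as well as ReLU.
\end{itemize}
To pass from (a) to (b), \citet{zanger} cite theorems that require $\phi'$ to be Lipschitz. Some condition is unavoidable, since for a general Lipschitz $\phi$ the flow of the network need not exist (Appendix~\ref{app:lim}).

\paragraph{Gaussian processes.}
The two limiting kernels are defined by the usual recursion. Let $\kappa^1=\Theta^1=(h^1)^\top h^1$ and, with $Z\sim\N(0,\kappa^l)$,
\begin{equation}\label{eq:kernels}
\kappa^{l+1}_{xx'}=\sigma_b^2+\sigma_w^2\,\E[\phi(Z_x)\phi(Z_{x'})],\qquad
\Theta^{l+1}_{xx'}=\kappa^{l+1}_{xx'}+\sigma_w^2\,\E[\phi'(Z_x)\phi'(Z_{x'})]\,\Theta^l_{xx'} .
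\end{equation}
Then $\kappa=\kappa^L$ is the neural network GP kernel and $\Theta=\Theta^L$ is the NTK. As in the original theorem, $\Theta_{\X\X}$ is assumed invertible. Set $B=\Theta_{\XT\X}\Theta_{\X\X}^{-1}$ and $Q=[\,I,\,-B\,]$. Multiplying out gives
\begin{equation}\label{eq:Q}
Q\,\Theta_{\Ss\X}=0,\qquad Q\Theta Q^\top=\Theta_{\XT\XT}-\Theta_{\XT\X}\Theta_{\X\X}^{-1}\Theta_{\X\XT}.
\end{equation}
The posterior of $\mathcal{GP}(0,\Theta)$ on $\XT$, given labels $\Y$ on $\X$, is therefore $\N(B\Y,\,Q\Theta Q^\top)$. We use the following elementary fact in both directions.

\begin{lem}[Gaussian mixtures]\label{lem:mix}
Let $\xi_n$ be random vectors of fixed dimension, conditionally $\N(0,C_n)$ given some $\sigma$-field, and let $C$ be a deterministic covariance matrix. Then $\xi_n\dto\N(0,C)$ if and only if $C_n\pto C$.
\end{lem}
\begin{proof}
The vector $\xi_n$ has the law of $C_n^{1/2}G$ for an independent standard Gaussian $G$, which proves ``if''. Conversely, fix a vector $a$ and put $Y_n=e^{-a^\top C_na/2}$ and $y=e^{-a^\top Ca/2}$. The characteristic function of $\xi_n$ equals $\E Y_n$ at $a$ and $\E Y_n^2$ at $\sqrt2\,a$. These tend to $y$ and $y^2$, so $\E(Y_n-y)^2\to0$. Hence $a^\top C_na\pto a^\top Ca$ for every $a$, and polarization finishes the proof.
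\end{proof}

\paragraph{Initialization with infinite width.}
Let $\psi_0=(V^l)_{l\le L}$ be an independent copy of $\vartheta_0$. A dot denotes the derivative at $\vartheta_0$ in the direction $\psi_0$. Differentiating \eqref{eq:net} gives another forward pass:
\begin{equation}\label{eq:tangent}
\dot h^1=0,\qquad \dot z^l=W^l\dot h^l+V^lh^l,\qquad
\dot h^{l+1}=\begin{pmatrix}0\\ \sigma_w\,\phi'(z^l)\odot\dot z^l/\sqrt n\end{pmatrix}.
\end{equation}
The pair $(h^l,\dot h^l)$ depends only on the layers of $\vartheta_0$ and $\psi_0$ below $l$.

\begin{lem}[Forward Gram limits]\label{lem:gram}
At initialization, for every $l\le L$,
\[
(h^l)^\top h^l\pto\kappa^l,\qquad (h^l)^\top\dot h^l\pto0,\qquad(\dot h^l)^\top\dot h^l\pto\Theta^l-\kappa^l .
\]
\end{lem}
\sketch Given the lower layers, the rows of $(z^l,\dot z^l)$ are i.i.d.\ Gaussian, and the next Gram matrices are averages over these rows. The full proof is in Appendix~\ref{app:gram}.

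\begin{crl}[Network and NTK at initialization]\label{crl:init}
We have $u(\vartheta_0)\dto\N(0,I_K\otimes\kappa)$ and $J(\vartheta_0)J(\vartheta_0)^\top\pto I_K\otimes\Theta$.
\end{crl}
\begin{proof}
Given the hidden layers, $u=W^Lh^L$ and $\dot z^L=W^L\dot h^L+V^Lh^L$ each have i.i.d.\ centered Gaussian rows. By Lemma~\ref{lem:gram}, the row covariances tend to $\kappa$ and $\Theta$ respectively. Lemma~\ref{lem:mix} gives the first claim, and also $\dot z^L\dto\N(0,I_K\otimes\Theta)$. Now condition on $\vartheta_0$ instead. Then $\dot z^L=J(\vartheta_0)\psi_0$ is $\N(0,J(\vartheta_0)J(\vartheta_0)^\top)$, and the converse direction of Lemma~\ref{lem:mix} gives the second claim.
\end{proof}

\paragraph{Learning dynamics with infinite width.}
The next lemma is needed only in setting (b), because in setting (a) the Jacobian is constant.

\begin{lem}[Stability of the Jacobian]\label{lem:stable}
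If $\phi'$ is continuous almost everywhere, then for every fixed $R$,
\[
\sup_{\|\vartheta-\vartheta_0\|\le R}\|J(\vartheta)-J(\vartheta_0)\|\pto0 .
\]
\end{lem}
\sketch Within the ball, few preactivations move appreciably. Given the hidden layers, each backpropagated coordinate is Gaussian with variance $O(1/n)$, so those few carry little weight. The full proof is in Appendix~\ref{app:stable}.

\begin{prp}[Errors at convergence]\label{prp:train}
Let $g$ be any array of targets indexed by the heads and by $\Ss$, possibly depending on $\vartheta_0$, such that $r_0$ is bounded in probability. With probability tending to one, the flow converges as $t\to\infty$. Moreover, with $Q$ acting on each head,
\[
\epsilon_\infty(\XT)-Q\epsilon_0\pto0 .
\]
\end{prp}
\sketch If the empirical kernel were exactly $\Theta$, then $Q\epsilon_t$ would be constant by \eqref{eq:Q}. Once the training error vanishes, $Q\epsilon_t$ is the test error. The full proof is in Appendix~\ref{app:train}.

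\section{Equivalence of Random Network Distillation \& Deep Ensembles}

In standard RND, the target is an independently initialized network of the form \eqref{eq:net}. Its depth, activation and scales may differ from those of the predictor. Let $\kappa^g$ be its GP kernel.

\begin{thm}[Standard RND errors]\label{thm:std}
With $\kappa^\epsilon=\kappa+\kappa^g$, we have $\epsilon_\infty(\XT)\dto\N(0,I_K\otimes\Sigma^\epsilon)$, where
\[
\Sigma^\epsilon=Q\kappa^\epsilon Q^\top=\kappa^\epsilon_{\XT\XT}+B\kappa^\epsilon_{\X\X}B^\top-B\kappa^\epsilon_{\X\XT}-\kappa^\epsilon_{\XT\X}B^\top .
\]
\end{thm}
\begin{proof}
Corollary~\ref{crl:init}, applied to the two independent networks, gives $\epsilon_0\dto\N(0,I_K\otimes\kappa^\epsilon)$. Apply Proposition~\ref{prp:train}.
\end{proof}

\subsection{Multi-Headed Random Network Distillation}

The limit in Theorem~\ref{thm:std} already has independent heads, so it can be compared directly with a finite ensemble.

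\begin{thm}[Multi-headed RND and finite ensembles]\label{thm:ens}
Let $\XT=\{x\}$ and $s^2=Q\kappa Q^\top$, and let the target have the predictor's architecture. Let $f_1,\dots,f_{K+1}$ be independent scalar-output networks of that architecture, trained to convergence on $(\X,\Y)$, with average $\bar f$. Then
\[
\frac1{2K}\sum_{i=1}^K\epsilon_{\infty,i}(x)^2\qquad\text{and}\qquad\frac1K\sum_{i=1}^{K+1}\bigl(f_i(x)-\bar f(x)\bigr)^2
\]
both converge in distribution to $s^2\chi^2(K)/K$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:std}, the $K$ errors tend jointly to independent $\N(0,2s^2)$ variables. Corollary~\ref{crl:init} and Proposition~\ref{prp:train} with $g=(0,\Y)$ show that the $f_i(x)$ tend jointly to independent $\N(B\Y,s^2)$ variables. Subtracting the average projects these orthogonally onto a $K$-dimensional subspace and removes their mean. Both claims now follow from the continuous mapping theorem.
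\end{proof}

Taking means of the limit laws, half the expected squared RND error equals the ensemble variance $s^2$.

\section{Equivalence of Random Network Distillation \& Bayesian Posteriors}

The Bayesian target of \citet{zanger}, adapted from \citet{he}, is $\tilde g=J(\vartheta_0)\psi_0^*$, where $\psi_0^*$ is $\psi_0$ with its last layer set to zero. Putting $V^L=0$ in \eqref{eq:tangent} shows that $\tilde g=W^L\dot h^L$. The initial error of Bayesian RND is thus
\begin{equation}\label{eq:key}
\epsilon^b_0=u(\vartheta_0)-\tilde g=W^L\,(h^L-\dot h^L).
\end{equation}

\begin{thm}[Bayesian RND errors]\label{thm:bayes}
The converged error of a predictor trained against $\tilde g$ satisfies
\[
\epsilon^b_\infty(\XT)\dto\N\Bigl(0,\;I_K\otimes\bigl(\Theta_{\XT\XT}-\Theta_{\XT\X}\Theta_{\X\X}^{-1}\Theta_{\X\XT}\bigr)\Bigr).
\]
\end{thm}
\begin{proof}
Given the hidden layers of $\vartheta_0$ and $\psi_0$, the rows of \eqref{eq:key} are i.i.d.\ centered Gaussian. By Lemma~\ref{lem:gram}, their covariance satisfies
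\[
(h^L-\dot h^L)^\top(h^L-\dot h^L)\pto\kappa+(\Theta-\kappa)=\Theta .
\]
Lemma~\ref{lem:mix} gives $\epsilon_0^b\dto\N(0,I_K\otimes\Theta)$. By Proposition~\ref{prp:train}, $\epsilon^b_\infty(\XT)\dto\N(0,I_K\otimes Q\Theta Q^\top)$, which is the claim by \eqref{eq:Q}.
\end{proof}

Adding the posterior mean to each head gives the sampling result.

\begin{crl}[Posterior sampling]
If $\tilde\mu\pto B\Y$, then the vectors $\tilde\mu+\epsilon^b_{\infty,i}(\XT)$, $i=1,\dots,K$, converge jointly in distribution to $K$ independent draws from the posterior $\N(B\Y,\,Q\Theta Q^\top)$.
\end{crl}

\section{Related Work}

The equivalences proved here are those of \citet{zanger}. Earlier, \citet{ciosek} showed that fitting random prior networks gives conservative estimates of Bayesian uncertainty. The closest proof is that of \citet[Proposition~1 and Corollary~1]{he}. They introduced the Jacobian-vector product used as the target, and noted that given $\vartheta_0$ it is Gaussian with the hidden-layer part of the empirical NTK as covariance. They deduce its Gaussian limit from the known convergence of the NTK. Corollary~\ref{crl:init} runs this implication backwards. We have not seen that step elsewhere, although Lemma~\ref{lem:mix} itself is a routine fact about variance mixtures.

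The GP limit of deep networks is due to \citet{lee18} and \citet{matthews}. Layerwise conditioning followed by a law of large numbers is a standard way to prove it; see \citet{hanin}. Lemma~\ref{lem:gram} applies that method to the pair $(z,\dot z)$ and is a computation of the forward-only type treated in general by \citet{yang19}. \citet{kim} obtain a related joint limit for derivatives in the input. \citet{jacot} proved convergence of the NTK with widths growing one after another. \citet{yang20} treats simultaneous growth by analyzing the backward pass, and emphasizes the role of an independent, centered last layer.

For training, \citet{liu} showed that the Jacobian of a smooth network is stable on bounded balls because backpropagated vectors have small coordinates. Lemma~\ref{lem:stable} follows their idea, together with the counting of moved neurons familiar from ReLU analyses \citep{allenzhu}. The exit-time argument in Proposition~\ref{prp:train} is standard \citep{du,lee19}. Recently, \citet{plenk} used the estimates of \citet{liu} to study ensembles under more general losses.

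\section{Conclusions}

We have derived the ensemble and posterior interpretations of RND directly from the definition of the network. Conditioning on the hidden layers makes the initial error exactly Gaussian, one forward induction determines both its covariance and the NTK, and training applies the fixed linear map $Q$. The argument is qualitative and confined to the kernel regime. It gives no rate of convergence and does not describe networks that learn features.

\appendix

\section{Limitations and Assumptions}\label{app:lim}

We keep the framework of \citet{zanger}: NTK parametrization, a fixed finite data set, an invertible $\Theta_{\X\X}$, and full-batch gradient flow. As in their statements, means and covariances are those of the limit laws. We let $t\to\infty$ at finite width and then let $n\to\infty$.

A flow is a locally absolutely continuous curve satisfying \eqref{eq:flow} for almost every $t$. Uniqueness is not needed: the estimates hold for all solutions, and the theorems apply to any measurable choice. On the event of vanishing probability where the flow does not converge, $\epsilon_\infty$ may be defined arbitrarily. For continuous $\phi'$, Peano's theorem gives local solutions. The bound in Appendix~\ref{app:train} keeps them in a ball, so they extend to all times, with probability tending to one. Discontinuous $\phi'$ is discussed in Appendix~\ref{app:nonsmooth}.

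Setting (b) cannot be extended to all Lipschitz activations. Take a Borel set $E$ such that both $E$ and its complement have positive measure in every interval. Let $\phi'=1$ on $E$ and $\phi'=-1$ elsewhere, so that $\phi$ is monotone on no interval. Take $L=2$, $d=K=\sigma_w=1$, $\sigma_b=0$ and $\X=\{1\}$. A hidden unit with preactivation $z_t$ and outgoing weight $a_t$ would satisfy $\ddt\phi(z_t)=-r_ta_t/\sqrt n$. If $r_0a_0\ne0$, then $\phi(z_t)$ is strictly monotone for small $t$. So $z_t$ is continuous and injective there, and $\phi$ is monotone on the interval it traces, a contradiction. For this activation only the linearized flow is meaningful, and setting (a) covers it.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gram}}\label{app:gram}

The case $l=1$ holds by definition. Assume the claim for some $l<L$, drop the superscript $l$, and condition on the layers of $\vartheta_0$ and $\psi_0$ below $l$. Since $z=Wh$ and $\dot z=W\dot h+Vh$, the $n$ rows $(z_i,\dot z_i)$ are i.i.d.\ centered Gaussian with covariance
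\[
C_n=\begin{pmatrix}h^\top h&h^\top\dot h\\ \dot h^\top h&h^\top h+\dot h^\top\dot h\end{pmatrix}
\pto C=\begin{pmatrix}\kappa^l&0\\0&\Theta^l\end{pmatrix}.
\]
Apart from an additive $\sigma_b^2$ in the first, the $(x,x')$ entries of the three Gram matrices of layer $l+1$ are $\sigma_w^2\,n^{-1}\sum_iF(z_i,\dot z_i)$, where $F(\zeta,\dot\zeta)$ is respectively
\[
\phi(\zeta_x)\phi(\zeta_{x'}),\qquad \phi(\zeta_x)\phi'(\zeta_{x'})\dot\zeta_{x'},\qquad\phi'(\zeta_x)\phi'(\zeta_{x'})\dot\zeta_x\dot\zeta_{x'} .
\]
Each $F$ grows at most quadratically, so the average has conditional variance at most a constant times $(1+\|C_n\|^2)/n$. By Chebyshev's inequality, it differs by $o_P(1)$ from its conditional mean $\Phi(C_n)$, where $\Phi(\Gamma)=\E F(\Gamma^{1/2}G)$ and $G$ is standard Gaussian. Moreover $\Phi(C_n)\pto\Phi(C)$. For continuous $\phi'$ this is dominated convergence, and for general $\phi'$ it is shown in Appendix~\ref{app:nonsmooth}(ii).

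Under $\N(0,C)$, the vectors $\zeta$ and $\dot\zeta$ are independent and centered, with covariances $\kappa^l$ and $\Theta^l$. The three values of $\Phi(C)$ are therefore
\[
\E[\phi(Z_x)\phi(Z_{x'})],\qquad0,\qquad\E[\phi'(Z_x)\phi'(Z_{x'})]\,\Theta^l_{xx'} .
\]
By \eqref{eq:kernels}, this is the claim for $l+1$.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

It suffices to treat one input $x$ and one head $k$. Plain symbols denote values at $\vartheta_0$, and $\Delta$ denotes the change on moving to a point of the ball. The symbols $O$ and $o$ are meant in probability and uniformly over the ball.

A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$ \citep[Theorem~5.32]{vershynin}, so $\|W^l\|=O(\sqrt n)$. Also $\|\Delta W^l\|\le R$, and $\|h^l\|=O(1)$ by Lemma~\ref{lem:gram}. Starting from $\Delta h^1=0$, the relations
\[
\Delta z^l=\Delta W^l(h^l+\Delta h^l)+W^l\Delta h^l,\qquad\|\Delta h^{l+1}\|\le\sigma_w\operatorname{Lip}(\phi)\,n^{-1/2}\|\Delta z^l\|
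\]
give by induction $\|\Delta z^l\|=O(1)$ and $\|\Delta h^l\|=O(n^{-1/2})$.

Put $A^l=\sigma_ww^l/\sqrt n$ for $l\ge2$ and $D^l=\operatorname{diag}\phi'(z^l)$. The gradient of $u_k$ in $W^l$ is the outer product of
\[
e_k^\top A^LD^{L-1}A^{L-1}\cdots A^{l+1}D^l\qquad\text{and}\qquad h^l,
\]
where the first vector is just $e_k^\top$ if $l=L$. Every factor has norm $O(1)$ on the ball. Expand the change of this product as a telescoping sum, keeping the factors to the left of the changed one at their initial values. Terms in which an $A$ or $h^l$ changes are $O(n^{-1/2})$. A term in which $D^s$ changes has norm at most $O(1)\,\|p^\top\Delta D^s\|$, where
\[
p^\top=e_k^\top A^LN,\qquad N=D^{L-1}A^{L-1}\cdots D^{s+1}A^{s+1}\quad(N=I\text{ if }s=L-1).
\]
The matrix $N$ depends only on the hidden layers. Given these, each $p_j$ is centered Gaussian with variance at most $\sigma_w^2\|N\|^2/n$. Hence $\sum_jp_j^4=O(1/n)$ by Markov's inequality, and Cauchy--Schwarz gives
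\[
\|p^\top\Delta D^s\|^4\le O(1)\cdot\frac1n\sum_j(\Delta D^s_{jj})^4 .
\]

It remains to show that this average is $o(1)$. If $\kappa^s_{xx}=0$, then $z^s$ vanishes for all parameter values (Appendix~\ref{app:nonsmooth}(i)), and $\Delta D^s=0$. Suppose $\kappa^s_{xx}>0$, and let $\omega_n(\zeta)$ be the oscillation of $\phi'$ on the open interval of radius $n^{-1/4}$ about $\zeta$. At most $\sqrt n\,\|\Delta z^s\|^2=O(\sqrt n)$ coordinates of $z^s$ move by $n^{-1/4}$ or more. As $\phi'$ is bounded,
\[
\frac1n\sum_j(\Delta D^s_{jj})^4\le\frac1n\sum_j\omega_n(z^s_j)^4+O(n^{-1/2}).
\]
The average on the right depends only on $\vartheta_0$. Its mean is $\E\,\omega_n(\|h^s\|G)^4$, with $G$ an independent standard normal variable. By Lemma~\ref{lem:gram}, $\|h^s\|G\pto\sqrt{\kappa^s_{xx}}\,G$, which is almost surely a continuity point of $\phi'$. The mean therefore tends to zero by bounded convergence.\qed

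\subsection{Proof of Proposition~\ref{prp:train}}\label{app:train}

We suppress the factor $I_K\otimes{}$ in front of $\Theta$ and $Q$. By the chain rule,
\[
\ddt\epsilon_t=-H_tr_t,\qquad H_t=J(\vartheta_t)J_\X(\vartheta_t)^\top,
\]
where $J\equiv J(\vartheta_0)$ in setting (a). Let $\lambda>0$ be the least eigenvalue of $\Theta_{\X\X}$, and let $c=1+\|\Theta\|^{1/2}$. Fix $M>0$ and $0<\eta\le\lambda/2$, and put $R=1+2cM/\lambda$. By Corollary~\ref{crl:init} and Lemma~\ref{lem:stable}, with probability tending to one,
\[
\|J\|\le c\qquad\text{and}\qquad\|JJ_\X^\top-\Theta_{\Ss\X}\|\le\eta
\]
throughout the ball of radius $R$ about $\vartheta_0$. Suppose that this holds and that $\|r_0\|\le M$.

Until the flow reaches the boundary of the ball, $\ddt\|r_t\|^2\le-2(\lambda-\eta)\|r_t\|^2\le-\lambda\|r_t\|^2$. Thus $\|r_t\|\le Me^{-\lambda t/2}$, and the length of the path is at most $c\int\|r_t\|\,\mathrm dt\le2cM/\lambda<R$. So the flow never reaches the boundary. It has finite length and hence converges, with $r_\infty=0$.

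Since $Q\Theta_{\Ss\X}=0$, we have $\ddt Q\epsilon_t=-Q(H_t-\Theta_{\Ss\X})r_t$. Since $r_\infty=0$, we have $Q\epsilon_\infty=\epsilon_\infty(\XT)$. Integrating,
\[
\|\epsilon_\infty(\XT)-Q\epsilon_0\|\le2\eta M\|Q\|/\lambda .
\]
Choose $M$ so that $\|r_0\|>M$ has small probability for all large $n$, and then choose $\eta$ small.\qed

\subsection{Degenerate Inputs and Nonsmooth Activations}\label{app:nonsmooth}

This subsection is not needed when $\sigma_b>0$ and $\phi$ is continuously differentiable.

\paragraph{(i) Zero variance.}
If $\kappa^l_{xx}=0$, then $h^l(x)=0$, and hence $z^l(x)=0$, for all parameter values. For $l=1$ this is immediate. If $\kappa^{l+1}_{xx}=0$, then $\sigma_b=0$ and $\sigma_w\phi(Z_x)=0$ almost surely. When $\kappa^l_{xx}>0$, continuity forces $\sigma_w\phi\equiv0$. Otherwise $\sigma_w\phi(0)=0$, and $z^l(x)\equiv0$ by induction. In both cases $h^{l+1}(x)\equiv0$.

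\paragraph{(ii) Convergence of $\Phi(C_n)$.}
By passing to almost surely convergent subsequences, it suffices to treat a deterministic sequence $\Gamma_n\to C$ of possible values of $C_n$. Let $\zeta_n\to\zeta$ be the coordinates of $\Gamma_n^{1/2}G\to C^{1/2}G$ that correspond to $z(x)$. We claim that $\phi'(\zeta_n)\pto\phi'(\zeta)$.

If $\kappa^l_{xx}=0$, then $\zeta_n=\zeta=0$ by (i). Otherwise the densities of $\zeta$ and of $\zeta_n$, for large $n$, are bounded by one constant $c_0$. By Lusin's theorem, $\phi'$ agrees with a continuous function outside a set of Lebesgue measure $\delta$. Each of $\zeta_n$ and $\zeta$ lies in that set with probability at most $c_0\delta$. As $\delta$ is arbitrary, the claim follows. Thus $F(\Gamma_n^{1/2}G)\pto F(C^{1/2}G)$. These variables are dominated by a multiple of $1+\|G\|^2$, so $\Phi(\Gamma_n)\to\Phi(C)$.

\paragraph{(iii) The flow at kinks.}
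For Lipschitz $\phi$ and absolutely continuous $z_t$, the identity $\ddt\phi(z_t)=\phi'(z_t)\ddt z_t$ holds for almost every $t$, whichever version of $\phi'$ is used \citep{serrin}. Applied layer by layer, it justifies the chain rule in Appendix~\ref{app:train}.

When $\phi'$ has jumps, \eqref{eq:flow} is commonly read as a differential inclusion, which has local solutions \citep{filippov}. The velocity is then $-\tilde J^\top r_t$, with $\tilde J$ in the closed convex hull of the values of $J_\X$ arbitrarily near $\vartheta_t$. The bound of Lemma~\ref{lem:stable} passes to closed convex hulls. The proof in Appendix~\ref{app:train} therefore applies as written with $H_t=J(\vartheta_t)\tilde J^\top$, and all the theorems hold for these solutions too.

\end{document}
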